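# The Price of Duality in Learning with Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical requirements on a learned model are commonly enforced by solving an empirical Lagrangian dual. For non-convex losses, the guarantees for this method carry a residual that is expected to vanish for rich models. We determine how small the error can be made. With $m$ constraints and $N$ samples, the smallest worst-case empirical duality gap of any non-trivial hypothesis class has order $m^{1/6}N^{-1/3}$ for $m\le\sqrt N$, and order $\min\{1,(\log(em/\sqrt N)/N)^{1/4}\}$ beyond. The classical $N^{-1/2}$ rate is thus unattainable. The proof shows that Spencer's discrepancy bound is a lower bound for every class: at equal metric entropy, no model beats a look-up table by more than a constant factor. We also characterize the classes with a small gap as those on which every unconstrained risk can be improved by local steps. On these classes, a local primal-dual method has deterministic, near-feasible, near-optimal last iterates. Finally, size alone does not close the gap. For fully connected ReLU networks of fixed depth at least five and moderate input dimension, the worst-case gap stays bounded away from zero at every width.

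## I. Introduction

Fairness, robustness, and safety requirements are naturally written as bounds on expected losses. The usual way to learn under such bounds is to move them into the objective with Lagrange multipliers and optimize the multipliers on data [1]–[4]. The dual problem, however, is that of the best *randomized* predictor. It represents the deterministic problem faithfully only when the duality gap is small.

Chamon, Paternain, Calvo-Fullana, and Ribeiro [1] bounded this gap for non-convex losses. By Lyapunov's convexity theorem, it vanishes on *decomposable* classes, which are closed under splicing two predictors along any measurable set. If a parametrization approximates such a class within $\nu$, its empirical dual value is accurate up to $O(\nu)$ plus an estimation error. Kalogerias and Pougkakiotis [5] extended strong duality to dense subsets of decomposable classes, and Barthakur and Chamon [6] treated equality constraints. Rahimi, Pougkakiotis, and Kalogerias [7] stressed that decomposability conflicts with generalization, and obtained distribution-dependent guarantees from growing kernel balls. Gap bounds for separable models go back to [10] (see also [11]), and linear multi-task models are analyzed in [12].

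These works do not say what a small gap requires of a general class. It is therefore unclear whether the conflict with generalization is real, what the best compromise is, and whether wide neural networks escape it. Recovering a feasible deterministic predictor is a further difficulty. Known results use convex losses with a strongly convex objective [8], a recovery condition on the problem [7], or global minimization of an augmented Lagrangian [9].

This paper addresses these questions. Its main contribution is the exact order of the empirical duality gap, optimized over all hypothesis classes, for every number of constraints and samples (Theorem 1). Underlying it is a sharp quantitative converse to Lyapunov's theorem, which gives the least metric entropy compatible with a given gap (Theorem 2).

The argument has three stages. We first turn a small gap into a way of rounding mixtures (Section III-A). We then round repeatedly to produce exponentially many distinct predictors (Section III-B), and convert this count into estimation error (Section III-C). Rounding also yields a necessary and sufficient condition for a small gap and an algorithm that needs no randomization (Section IV). We finish with Lipschitz models, whose gap is small in every dimension, and ReLU networks, whose gap does not vanish with width (Section V).

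## II. A Primer on Duality Gaps

Fix a feature distribution $\pi$ on $\mathbb R^d$. A hypothesis class $\mathcal H$ is a set of measurable maps from $\mathbb R^d$ to a Euclidean space. Put
$$\operatorname{dist}(f,g)=\mathbb E_\pi\min\{1,\|f(x)-g(x)\|\},$$
and let $M(\mathcal H,\delta)$ be the largest number of members of $\mathcal H$ at mutual distance greater than $\delta$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. Suprema of empirical processes are assumed measurable.

A *risk* is a functional $R(f)=\mathbb E\,\ell(f(x),x,y)$, where $x\sim\pi$ and the loss $\ell$ is $[0,1]$-valued and 1-Lipschitz in its first argument. Thus $|R(f)-R(g)|\le\operatorname{dist}(f,g)$. Averaging out the label $y$ shows that convex combinations of risks are risks. So are $0$, $1-R$, and $\operatorname{dist}(\cdot,g)$.

### A. Primal and dual problems

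A distribution of $(x,y)$ and $m+1$ losses define
$$P^\star=\inf_{f\in\mathcal H}\{R_0(f):R_i(f)\le b_i,\ i=1,\dots,m\},$$
$$D^\star=\sup_{\mu\ge0}\ \inf_{f\in\mathcal H}\mathcal L(f,\mu),\qquad \mathcal L(f,\mu)=R_0(f)+\sum_{i=1}^m\mu_i(R_i(f)-b_i).$$
A hat indicates that expectations are replaced by averages over $N$ independent samples. The problem has *margin* $\xi'>0$ if some $f\in\mathcal H$ satisfies $R_i(f)\le b_i-\xi'$ for all $i\ge1$. It is *admissible* if it has margin $\xi=1/16$.

A *mixture* $z$ is a finitely supported distribution on $\mathcal H$. We write $R(z)$ and $\operatorname{dist}(z,g)$ for averages over $z$. Convex duality, applied to the convex hull of the risk vectors [22], shows that under margin $\xi'$
$$D^\star=\inf_z\{R_0(z):R_i(z)\le b_i,\ i=1,\dots,m\},\tag{1}$$
and that an optimal multiplier exists with $\|\mu^\star\|_1\le1/\xi'$.

**Definition 1.** The *duality gap* and the *empirical duality gap* of $\mathcal H$ are
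$$\Gamma_m(\mathcal H)=\sup\,(P^\star-D^\star),\qquad \hat\Gamma_{m,N}(\mathcal H)=\sup\,\mathbb E\min\{1,|P^\star-\hat D^\star|\}.$$
The suprema range over admissible problems with $m\ge1$ constraints and feature distribution $\pi$.

Both are nondecreasing in $m$. Since $\pi$ and the margin are fixed, our lower bounds cannot be attributed to atoms, concentrated features, or large multipliers.

**Remark 1.** For $\{0,1\}$-valued classifiers, every risk is a constant plus $\mathbb E[\psi f]$ with $|\psi|\le1$. Up to a constant, this is the error rate on a label with $\Pr[y=1\mid x]=(1-\psi(x))/2$. For classifiers, our lower bounds therefore already hold for error-rate objectives and constraints.

### B. Hypothesis classes

A class with a single member has no gap. We exclude such degeneracy by one assumption, which holds, for example, when $\mathcal H$ contains the constants $0$ and $1$.

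**Assumption 1.** There are $f_0,f_1\in\mathcal H$ with $\|f_0(x)-f_1(x)\|\ge1$ for all $x$.

**Remark 2.** Suppose that $\pi$ is atomless and that $\mathcal H$ satisfies Assumption 1 and has finite packing numbers. A random splice of $f_0$ and $f_1$ on a fine partition lies at distance at least $1/2-o(1)$ from every point of a finite net. So $\mathcal H$ cannot approximate a decomposable superclass uniformly within $\nu<1/2$. A vanishing worst-case gap must have another source.

For atomless $\pi$, partition the feature space into $n$ cells of probability $1/n$. The *routed class* $\mathcal H_0^{[n]}\supseteq\mathcal H_0$ consists of all predictors that agree on each cell with some member of $\mathcal H_0$. It is a mixture of experts with a fixed router, or a look-up table if $\mathcal H_0=\{0,1\}$.

## III. The Limits of Empirical Dual Learning

Define
$$\rho(m,N)=\begin{cases}m^{1/6}N^{-1/3},&m\le\sqrt N,\\[2pt] \big(\log(em/\sqrt N)/N\big)^{1/4},&m\ge\sqrt N,\end{cases}\qquad S(m,\epsilon)=\begin{cases}\sqrt m/\epsilon,&m\epsilon^2\le1,\\[2pt] \log(em\epsilon^2)/\epsilon^2,&m\epsilon^2\ge1.\end{cases}$$

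**Theorem 1.** Let $m,N\ge1$ and $\rho=\rho(m,N)$.

(a) For every $\pi$ and every $\mathcal H$ satisfying Assumption 1,
$$\hat\Gamma_{m,N}(\mathcal H)\ge c\min\{1,\rho\}.$$

(b) Let $\pi$ be atomless and $v\ge1$. Let $\mathcal H_0$ have at most $2^v$ members, or be a binary class of VC dimension at most $v$. For $n=\lceil S(m,\rho)\rceil$,
$$\hat\Gamma_{m,N}(\mathcal H_0^{[n]})\le C\sqrt v\,\rho .$$

In particular, for atomless $\pi$ the infimum of $\hat\Gamma_{m,N}$ over classes satisfying Assumption 1 has exact order $\min\{1,\rho(m,N)\}$.

The rate comes from the following law, which involves no samples.

**Theorem 2.** There are absolute constants $\epsilon_0,\delta_0>0$ such that:

(a) If $\mathcal H$ satisfies Assumption 1 and $\Gamma_m(\mathcal H)<\epsilon\le\epsilon_0$, then $\log M(\mathcal H,\delta_0)\ge c\,S(m,\epsilon)$.

(b) If $\pi$ is atomless, $\mathcal H_0$ is arbitrary, and $n\ge S(m,\epsilon)$, then $\Gamma_m(\mathcal H_0^{[n]})\le C\epsilon$.

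Three features of these results deserve comment before the proofs.

1. *Samples.* Theorem 1(a) allows the class to depend on $\pi$, $m$, and $N$, so no schedule for growing a model improves on $N^{-1/3}$. With convex losses, the class of constants in $[0,1]$ achieves $O(\sqrt{\log(m+1)/N})$. The slower rate is caused by non-convexity.
2. *Constraints.* Estimating $m$ risks costs only $\log m$. Closing the duality gap costs a power of $m$, until $m$ reaches $\sqrt N$.
3. *Scope.* Every class in Theorem 2(a) with finite packing numbers has $\Gamma_1>0$, so some residual in the bound of [1] is unavoidable. These are worst-case statements about the ordinary Lagrangian. They are consistent with distribution-dependent guarantees [7] and with augmented methods [9].

We use one reduction throughout. Composing all predictors with a map $a\mapsto\chi(a,x)$ that is 1-Lipschitz in $a$ cannot increase $M$, $\Gamma_m$, or $\hat\Gamma_{m,N}$. Indeed, any problem for the image pulls back to a problem for $\mathcal H$ with the same values. Taking $\chi(a,x)=\min\{1,\|a-f_0(x)\|\}$, it suffices to prove the lower bounds for *scalar* classes, meaning classes of $[0,1]$-valued functions that contain $0$ and $1$. For these, $\operatorname{dist}$ is the $L_1(\pi)$ distance.

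### A. Rounding

**Proposition III.1.** Let $\mathcal H$ satisfy Assumption 1 and $\Gamma_m(\mathcal H)<\epsilon$. For every mixture $z$ and risks $R_1,\dots,R_m$, there is $w\in\mathcal H$ with
$$R_i(w)\le R_i(z)+8\epsilon,\qquad i=1,\dots,m.$$
Given $u\in\mathcal H$ with $\operatorname{dist}(z,u)\le1/4$, one can also require $\operatorname{dist}(w,u)\le\operatorname{dist}(z,u)+\epsilon$.

*Proof.* We first choose a risk $R_0$ and $j\in\{0,1\}$ with $R_0(f_j)\ge R_0(z)+1/4$. If $u$ is given, take $R_0=\operatorname{dist}(\cdot,u)$ and $j$ with $\operatorname{dist}(f_j,u)\ge1/2$. Otherwise take $j$ with $\operatorname{dist}(z,f_j)\ge1/2$ and $R_0=1-\operatorname{dist}(\cdot,f_j)$.

Put $R_i'=R_i/16+(1-R_0)/2$, and minimize $R_0(f)$ subject to $R_i'(f)\le R_i'(z)$. This problem is admissible, because $R_i'(f_j)-R_i'(z)\le1/16-1/8$. By (1), $D^\star\le R_0(z)$, so some feasible $w$ has $R_0(w)\le R_0(z)+\epsilon$. Feasibility then gives $R_i(w)-R_i(z)\le8(R_0(w)-R_0(z))\le8\epsilon$. ∎

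### B. The entropy cost

Theorem 2(a) is proved in Appendix A. When $m\gtrsim\epsilon^{-2}$, we keep a population of about $1/\epsilon$ predictors and repeatedly replace it with roundings of its own average. As in Wright–Fisher resampling, the average drifts a constant distance after about $\epsilon^{-2}$ roundings. We choose the $m$ risks at each rounding so that this drift avoids every point of a putative small cover of $\mathcal H$. The main obstacle is that a few roundings could be strongly aligned with one point of the cover. We exclude this with a barrier potential in the style of [16], combined with Grothendieck's theorem. For smaller $m$, we run the construction on about $1/(\epsilon\sqrt m)$ disjoint regions, each contributing entropy of order $m$.

Theorem 2(b) is the easier half and is proved in Appendix B. It combines Spencer's theorem [13] with the halving argument of [14]. Derandomizing a classifier cell by cell also appears in [15].

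### C. The empirical gap

**Proposition III.2.** Every scalar class satisfies
$$\hat\Gamma_{m,N}\ge\Gamma_m-C\sqrt{\frac{\log(m+1)}N},\qquad \hat\Gamma_{m,N}\ge c\min\Big\{1,\sqrt{\frac{\log M(\mathcal H,\delta_0)}N}\Big\}.\tag{2}$$
For any class and admissible problem, $\min\{1,|D^\star-\hat D^\star|\}\le33\zeta$, where $\zeta=\max_i\sup_f|\hat R_i(f)-R_i(f)|$.

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Substitution in the definitions shows that, for $\rho\le1$,
$$1\le N\rho^2\le S(m,\rho)\le\tfrac32N\rho^2,\qquad \log(m+1)\le CN\rho^3.\tag{3}$$

(a) Let $\mathcal H$ be scalar. Suppose first that $\rho\le\rho_0$, for a small absolute constant $\rho_0\le\epsilon_0$. If $\Gamma_m\ge\rho$, the first bound in (2) gives $\hat\Gamma_{m,N}\ge\rho-C\rho^{3/2}\ge\rho/2$. Otherwise Theorem 2(a) gives $\log M\ge cN\rho^2$, and the second bound gives $\hat\Gamma_{m,N}\ge c\rho$.

If $\rho(1,N)\le\rho_0<\rho$, pass to the largest $m'$ with $\rho(m',N)\le\rho_0$. It satisfies $\rho(m',N)\ge\rho_0/2$, so $\hat\Gamma_{m,N}\ge\hat\Gamma_{m',N}\ge c$. If $\rho(1,N)>\rho_0$, then $N$ is bounded and (2) applies with $M\ge2$.

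(b) We may assume $\rho\le1$. The routed class has at most $2^{nv}$ members, or VC dimension at most $nv$. Standard uniform convergence and (3) give
$$\mathbb E\zeta\le C\sqrt{(nv+\log(m+1))/N}\le C\sqrt v\rho.$$
Apply Theorem 2(b) and the last part of Proposition III.2. ∎

## IV. A Local Learning Algorithm

We now identify the classes whose gap is small. The criterion refers only to unconstrained learning.

**Definition 2.** The *local defect* $\kappa(\mathcal H)$ is the infimum of all $\kappa>0$ with the following property. For every risk $R$, all $u,v\in\mathcal H$, and every $s\in[0,1/4]$, some $w\in\mathcal H$ satisfies
$$\operatorname{dist}(w,u)\le s+\kappa,\qquad R(w)\le(1-s)R(u)+sR(v)+\kappa.$$

Thus a step of length $s$ in function space removes a fraction $s$ of the excess risk, up to $\kappa$.

**Theorem 3.** Under Assumption 1, for every $m$,
$$\tfrac18\kappa(\mathcal H)\le\Gamma_1(\mathcal H)\le\Gamma_m(\mathcal H)\le C\big(\kappa(\mathcal H)\log(m+1)\big)^{1/3}.$$

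Along any sequence of classes, the gap therefore vanishes if and only if the local defect does. Moreover, gap $\epsilon$ for one constraint implies a vanishing gap for $e^{o(1/\epsilon)}$ constraints. The exponent $1/3$ on $\kappa$ is optimal (Proposition V.1).

The upper bound is algorithmic. We adapt the exponential-potential method for convex resource sharing [21], with Definition 2 taking the place of convex combinations.

**Algorithm 1** (local primal-dual learning). Given a margin $\xi'\in(0,1]$ and $a>0$, set
$$\Lambda=\frac2{\xi'},\qquad\gamma=(a\log(m+1))^{1/3},\qquad s=\frac{\gamma^2}{\log(m+1)},\qquad\beta=\frac{\log(m+1)}\gamma.$$
Start from any $f^{(0)}\in\mathcal H$. For $t=0,1,\dots$:

1. Compute the slacks $g_i=\hat R_i(f^{(t)})-b_i$.
2. Set $\mu_i^{(t)}=\Lambda e^{\beta g_i}/(1+\sum_je^{\beta g_j})$.
3. Let $f^{(t+1)}$ minimize $\hat{\mathcal L}(\cdot,\mu^{(t)})$, to within $(1+\Lambda)a$, over $\{f\in\mathcal H:\widehat{\operatorname{dist}}(f,f^{(t)})\le2s\}$.

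**Theorem 4.** Let the problem have margin $\xi'$. Suppose the sample estimates the $m+1$ risks and all distances within $\zeta$, uniformly on $\mathcal H$. If $a>\kappa(\mathcal H)+2\zeta$ and $\gamma\le1/3$, then for every $t\ge s^{-1}\log(2/\gamma)$,
$$R_0(f^{(t)})\le D^\star+24\gamma/\xi',\qquad R_i(f^{(t)})\le b_i+24\gamma\quad(i=1,\dots,m).$$

*Proof.* Note that $a=s\gamma$, $\beta s=\gamma$, and $s\le\min\{1/4,\gamma\}$. Put $\bar D=D^\star+(1+\Lambda)\zeta$ and
$$\Phi(f)=\hat R_0(f)+\frac\Lambda\beta\log\Big(1+\sum_ie^{\beta(\hat R_i(f)-b_i)}\Big).$$
Abbreviate $f=f^{(t)}$, $f'=f^{(t+1)}$, and $\hat{\mathcal L}=\hat{\mathcal L}(\cdot,\mu^{(t)})$. Each slack changes by at most $2s$, so Hoeffding's lemma gives
$$\Phi(f')-\Phi(f)\le\hat{\mathcal L}(f')-\hat{\mathcal L}(f)+2\Lambda\beta s^2.$$
Apply Definition 2 to the risk $(R_0+\sum_i\mu_i^{(t)}R_i)/(1+\Lambda)$, with $u=f$ and $v$ a near-minimizer of $\hat{\mathcal L}$. The resulting $w$ lies in the ball of step 3. Since $\inf\hat{\mathcal L}\le\bar D$,
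$$\hat{\mathcal L}(f')\le(1-s)\hat{\mathcal L}(f)+s\bar D+2(1+\Lambda)a.$$
Also, $\Phi(f)-\hat{\mathcal L}(f)$ is $\Lambda/\beta$ times the entropy of a distribution on $m+1$ points, so it is at most $\Lambda\gamma$. Together these give
$$\Phi(f')-\bar D\le(1-s)(\Phi(f)-\bar D)+5s(1+\Lambda)\gamma.$$
Initially $\Phi-\bar D\le2(1+\Lambda)$. Hence $\Phi(f)-\bar D\le6(1+\Lambda)\gamma$ for the stated $t$.

Let $V=\max_i(R_i(f)-b_i)_+$. Since $\zeta\le\gamma$,
$$R_0(f)+\Lambda V\le\Phi(f)+(1+\Lambda)\zeta\le D^\star+24\gamma/\xi'.$$
On the other hand, $R_0(f)+V/\xi'\ge\mathcal L(f,\mu^\star)\ge D^\star$. Subtracting gives $V\le24\gamma$. ∎

*Proof of Theorem 3.* For the first inequality, apply Proposition III.1 with $m=1$ to the mixture with weights $1-s$ on $u$ and $s$ on $v$.

For the last, take $a>\kappa(\mathcal H)$. We may assume $24\gamma\le\xi/2$, since $\Gamma_m\le1$. Lower all thresholds by $24\gamma$. The new problem has margin $\xi/2$. Mixing with the strictly feasible predictor in (1) shows that its dual value is at most $D^\star+24\gamma/\xi$. Run Algorithm 1 on it with population quantities, so that $\zeta=0$. The output is feasible for the original problem and has $R_0\le D^\star+72\gamma/\xi$. Let $a$ decrease to $\kappa(\mathcal H)$. ∎

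As in [1], the primal step is an oracle, and we make no claim about its running time. Here it only searches near the current predictor, and the guarantee holds for each late iterate.

## V. Applications

In this section $\pi$ is uniform on $[0,1]^d$.

### A. Lipschitz models

**Proposition V.1.** Let $\lambda\ge1$, and let $\mathcal H$ consist of all $\lambda$-Lipschitz maps $[0,1]^d\to[0,1]$. Then $\kappa(\mathcal H)\le2/\lambda$ for every $d$. For $d=1$ and $m\ge3\lambda^{2/3}$, we have $\Gamma_m(\mathcal H)\ge c\lambda^{-1/3}$.

*Proof.* Let $Z$ be the set where $x_1$ lies in a uniformly random arc of length $s>0$ modulo 1. Let $w(x)$ be the median of
$$\sup_{x'\in Z}\big(v(x')-\lambda\|x-x'\|\big),\qquad u(x),\qquad\inf_{x'\in Z}\big(v(x')+\lambda\|x-x'\|\big).$$
Then $w$ is $\lambda$-Lipschitz and lies between $u$ and $v$. It equals $v$ on $Z$, and it equals $u$ off $Z$ except on a set of measure at most $2/\lambda$. Averaging $R(w)$ over $Z$ gives the first claim.

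For the second, let $\epsilon>\Gamma_m$ and let $n$ be the largest power of two with $n\le\lambda^{2/3}$. Let $\psi_1,\dots,\psi_n$ be the Walsh functions on $n$ equal cells. Rounding the uniform mixture of $0$ and $1$ gives $w$ with
$$\int\min\{w,1-w\}\le8\epsilon,\qquad\Big|\int\psi_i\,(w-\tfrac12)\Big|\le8\epsilon\quad\text{for all }i.$$
Each cell in which $w$ attains $1/2$ contributes at least $1/(8\lambda)$ to the first integral, so there are at most $64\epsilon\lambda$ such cells. The cell means of $w$ therefore differ from $1/2$ by at least $1/2-32\epsilon\lambda/n-8\epsilon$ on average. Parseval's identity bounds this average by $8\epsilon\sqrt n$. Hence $\epsilon\ge c\lambda^{-1/3}$. ∎

### B. Fully connected networks

Let $\mathcal H_{L,W}$ be the class of real-valued, fully connected ReLU networks with $L$ hidden layers of width $W$ and unrestricted weights.

**Theorem 5.** Let $L\ge5$ and $d\ge C\log L$. For all $W\ge W_0(L,d)$,
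$$\Gamma_1(\mathcal H_{L,W})\ge cL^{-10}.$$
Moreover, $\inf_{W,N}\hat\Gamma_{1,N}(\mathcal H_{L,W})>0$. The same holds for the classifiers obtained by thresholding these networks.

*Proof.* See Appendix D. ∎

The hard problem depends on $W$, so this is compatible with universal approximation. A wider network can splice the old networks, but it also adds new predictors that it cannot splice. Architecture does help: routing among $n$ networks of any size gives $\Gamma_1\le C/n$, by Theorem 2(b).

## VI. Conclusion

With non-convex losses, a small duality gap is equivalent to local improvability and costs entropy of order $S(m,\epsilon)$. This cost fixes the best empirical duality gap at $\rho(m,N)$. Routed models attain this rate, whereas widening a network of fixed depth does not make the gap vanish. We have not optimized the absolute constants, the dependence on $v$ in Theorem 1(b), or the statistical rate of Algorithm 1.

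## Appendix A. Proof of Theorem 2(a): The Entropy Cost

In the next three lemmas, norms and inner products refer to an arbitrary Borel probability measure on $\mathbb R^d$. A *test* is a function $\psi$ with $|\psi|\le1$, and a *residual* is a function $r$ with $|r|\le2$. The set of tests carries the weak\* topology.

We use Grothendieck's theorem in its Pietsch form [17, Chs. 2–3]. If $U$ is a linear map of norm at most one from $L_1$ to a Hilbert space, there is a probability measure $\mathfrak p$ on tests with $\|Ur\|\le2\int|\langle\psi,r\rangle|\,d\mathfrak p$ for all $r$. Symmetrizing $\mathfrak p$ gives
$$\|Ur\|\le4\int\langle\psi,r\rangle_+\,d\mathfrak p(\psi).\tag{4}$$

**Lemma A.1.** Let $\mathfrak p$ be a probability measure on tests, $\alpha>0$, and $q\ge1$. There are tests $\psi_1,\dots,\psi_q$ such that every residual with $\max_i\langle\psi_i,r\rangle\le\alpha$ satisfies
$$\int(\langle\psi,r\rangle-\alpha)_+\,d\mathfrak p\le4/\sqrt q.$$

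*Proof.* Draw the $\psi_i$ independently from $\mathfrak p$. Consider the supremum, over residuals, of the integral minus its empirical average. By symmetrization and contraction with random signs $\varepsilon_i$, its expectation is at most
$$\frac2q\,\mathbb E\sup_r\Big\langle\sum_i\varepsilon_i\psi_i,r\Big\rangle\le\frac4q\,\mathbb E\Big\|\sum_i\varepsilon_i\psi_i\Big\|_2\le\frac4{\sqrt q}.$$
Fix a draw satisfying this bound. For the residuals in question, the empirical average is zero. ∎

**Lemma A.2.** Let $T=k^2$. There is a rule that, given residuals $r_1,\dots,r_{t-1}$, selects a linear map $U_t$ of norm at most one from $L_1$ to a Euclidean space, with the following property. If the residuals satisfy $\|U_tr_t\|\le1/(2k)$ for all $t\le T$, then
$$\sum_{t=1}^T\langle\psi,r_t\rangle^2\le19\quad\text{for every test }\psi.\tag{5}$$

*Proof.* Write $\mathbf r=(r_1,\dots,r_t)^\top$. For a measurable weight $0<\omega\le1/16$, put $Q(\omega)=I-\int\omega\,\mathbf r\mathbf r^\top$. Define
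$$\Psi_t=\min_{\omega:\,Q(\omega)\succ0}\ \Big\{\int\omega^{-1}+\frac1T\operatorname{tr}Q(\omega)^{-1}\Big\},\qquad\Psi_0=16.$$
The objective is finite for small constant $\omega$. Extended by $+\infty$, it is convex and lower semicontinuous on the weakly compact set $\{0\le\omega\le1/16\}\subset L_2$. So the minimum is attained. Fix a minimizer $\omega$ and write $Q=Q(\omega)$.

For a unit vector $\mathbf a$ and a test $\psi$, Cauchy–Schwarz gives
$$\langle\psi,\mathbf a^\top\mathbf r\rangle^2\le\int\omega^{-1}\cdot\int\omega(\mathbf a^\top\mathbf r)^2\le\Psi_t.$$
It therefore suffices to ensure $\Psi_{t+1}\le\Psi_t+5/(2T)$.

Replace $\omega$ by $(1-\sigma\mathbf 1_Z)\omega$ and differentiate at $\sigma=0^+$. Optimality gives $\int_Z\omega^{-1}\ge T^{-1}\int_Z\omega\|Q^{-1}\mathbf r\|^2$ for every measurable $Z$. Thus $\|\omega Q^{-1}\mathbf r\|\le k$ almost everywhere, and
$$U_{t+1}g=\frac1k\int\omega\,Q^{-1}\mathbf r\,g$$
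has norm at most one. (Take $U_1=0$.)

Let $\mathbf b=\int\omega\,\mathbf r\,r_{t+1}$. The hypothesis says $\|Q^{-1}\mathbf b\|\le1/2$. Since $Q\preceq I$, we also have $\mathbf b^\top Q^{-1}\mathbf b\le1/4$. Keep $\omega$ and append $r_{t+1}$. The Schur complement of $Q$ in the enlarged matrix is
$$1-\int\omega r_{t+1}^2-\mathbf b^\top Q^{-1}\mathbf b\ge\tfrac12.$$
So the enlarged matrix is positive definite, and the trace of the inverse grows by at most $2(1+\|Q^{-1}\mathbf b\|^2)\le5/2$. ∎

Set $\eta=10^{-13}$.

**Lemma A.3.** Let $k\ge2$ be even, $\alpha=\eta/k$, and $q\ge\alpha^{-2}$. Let $G_0\subseteq\dots\subseteq G_k$ be sets of tests with $\pm1\in G_0$ and $\|w\|_1\ge3/4$ for all $w\in G_k$. Suppose that for every $j<k$, every $\bar z\in\operatorname{conv}G_j$, and any $2q+1$ tests $\psi_i$, some $w\in G_{j+1}$ satisfies $\max_i\langle\psi_i,w-\bar z\rangle\le\alpha$. Then $G_k$ contains at least $(q/k^2)^{ck^2}$ functions at mutual $L_1$ distance greater than $1/32$.

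*Proof.* Let $\mathcal C$ be a maximal separated subset of $G_k$. We may assume it is finite, and it is then a $1/32$-cover. Put $T=k^2$ and $\lambda=\sqrt q/(512k)\ge10^{10}$.

**Construction.** Start with $k/2$ copies of each of $+1$ and $-1$. In each of $k$ rounds, let $\bar z$ be the mean of the current population. Form the next population by applying the hypothesis $k$ times to $\bar z$. Number all these steps $t=1,\dots,T$, and put
$$r_t=w_t-\bar z,\qquad y_t=\frac1k\sum_{i\le t}r_i.$$
At the end of a round, $y_t$ is the population mean. Within a round, it is a convex combination of $\bar z$ and the new members. Hence $|y_t|\le1$.

Call step $t$ *bad* for $\phi\in\mathcal C$ if $\langle\phi,r_t\rangle>1/(64k)$. Let $J_t(\phi)$ count its bad steps up to time $t$. At step $t$, use the following tests:

- the test $-y_{t-1}$;
- the $q$ tests of Lemma A.1 for the measure in (4) associated with the map $U_t$ of Lemma A.2;
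- the $q$ tests of Lemma A.1 for the distribution on $\mathcal C$ proportional to $\lambda^{J_{t-1}(\phi)/2}$.

The second group gives $\|U_tr_t\|\le4(\alpha+4/\sqrt q)\le20\alpha\le1/(2k)$, so (5) holds. By the third group and Markov's inequality, step $t$ is bad for a weighted fraction at most $128k\cdot4/\sqrt q=1/\lambda$ of $\mathcal C$. The total weight therefore grows by a factor at most $1+\lambda^{-1/2}$ per step. Consequently,
$$\tfrac12J_T(\phi)\log\lambda\le\log|\mathcal C|+T\lambda^{-1/2}\quad\text{for all }\phi\in\mathcal C.\tag{6}$$

**Drift.** Some population has mean of $L_2$ norm greater than $1/4$. Otherwise $\|r_t\|_2\ge3/4-1/4$ at every step, and the first test gives
$$\|y_T\|_2^2\ge\frac T{4k^2}-\frac{2T\alpha}k=\frac14-2\eta>\frac1{16},$$
a contradiction.

**Counting.** Let $y$ be such a mean. Some member $u$ of that population has $\langle u,y\rangle>1/16$. Choose $\phi\in\mathcal C$ within $1/32$ of $u$. Splitting the steps into bad and other steps and using (5),
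$$\frac1{32}<\langle\phi,y\rangle\le\frac1{64}+\frac{\sqrt{19J_T(\phi)}}k.$$
Thus $J_T(\phi)\ge10^{-5}T$, and (6) gives $\log|\mathcal C|\ge10^{-6}T\log\lambda$. Finally, $\lambda^4\ge q/k^2$. ∎

We now prove the theorem. Let $\mathcal H$ be scalar with $\Gamma_m(\mathcal H)<\epsilon$. Set
$$\theta=\frac1{12288},\qquad\delta_0=\frac{\theta^2}6,\qquad\tau=8\epsilon.$$
Assume first that $m\ge m_0$, for a large absolute constant $m_0$.

**Parameters.** Let $q=\lfloor(m-3)/2\rfloor$, and let $k$ be the largest even integer not exceeding $\min\{\eta\sqrt q,\ \eta\theta/(144\tau)\}$. Put
$$s=\frac{24k\tau}\eta\le\frac\theta6,\qquad B=\Big\lfloor\frac\theta{6s}\Big\rfloor\ge\frac\theta{12s},\qquad K=\big\lceil(q/k^2)^{ck^2}\big\rceil,$$
with $c$ from Lemma A.3. For large $m_0$ and small $\epsilon_0$, we have $k\ge2$ and $K\ge16$. Note that $(k+1)\tau\le\theta s$.

We construct a $K$-ary tree of depth $B$. A node at depth $b$ is a pair $(h,Z)$, where $h\in\mathcal H$ and $Z$ is the region used so far. It will satisfy $\|h\|_1\le2sb$ and $\pi(Z)\le6sb$. The root is $(0,\emptyset)$.

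**Finding a new region.** At a node of depth less than $B$, let $X=\{h\le1/3\}\setminus Z$. Then $\pi(Z)\le\theta$ and $\pi(X)\ge1-2\theta\ge1/2$. Apply Proposition III.1 with $u=h$ to the mixture with weights $1-s$ on $h$ and $s$ on $1$. This gives $g\in\mathcal H$ with
$$\|g-h\|_1\le s+\tau,\qquad\int_Z|g-h|\,d\pi\le\theta s+\tau,\qquad\int_X(g-\tfrac23)_+\,d\pi\ge\frac s6-\tau.$$
Let $A=X\cap\{g>2/3\}$. The last inequality gives $\pi(A)\ge s/4$, and the first gives $\pi(A)\le6s$.

**Branching.** Equip $A$ with the normalized measure. Let $\sigma(f)$ be the restriction of $6f-3$ to $A$, clipped to $[-1,1]$. Then $\sigma(h)=-1$ and $\sigma(g)=1$. With $\alpha=\eta/k=24\tau/s$, let $F_j$ consist of all $f\in\mathcal H$ satisfying
$$\|f-h\|_1\le s+(j+1)\tau,\qquad\int_Z|f-h|\,d\pi\le\theta s+(j+1)\tau,\qquad\|\sigma(f)\|_{L_1(A)}\ge1-j\alpha.$$
These sets are nested, and $h,g\in F_0$.

Given a mixture on $F_j$ with $j<k$ and $2q+1$ tests on $A$, apply Proposition III.1 with $u=h$ and the $2q+3\le m$ risks
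$$\int_Z|f-h|\,d\pi,\qquad\frac12-\frac16\int_A|\sigma(f)|\,d\pi,\qquad\frac12+\frac16\int_A\psi_i\,\sigma(f)\,d\pi.$$
An error $\tau$ in the last two kinds of risk becomes $6\tau/\pi(A)\le\alpha$ after normalization. The rounded predictor thus lies in $F_{j+1}$, and the sets $G_j=\sigma(F_j)$ satisfy the hypotheses of Lemma A.3.

We obtain $K$ predictors $h'\in F_k$, and take the pairs $(h',Z\cup A)$ as children. For distinct children $h',h''$,
$$\|h'-h\|_1\le2s,\qquad\int_Z|h'-h|\,d\pi\le2\theta s,\qquad\int_A|h'-h''|\,d\pi>\frac{\pi(A)}{6\cdot32}\ge16\theta s.\tag{7}$$

**Covering the leaves.** Follow a uniformly random path $h_0,\dots,h_B$, with disjoint regions $A_1,\dots,A_B$. Fix $\phi\in\mathcal H$. Call step $b$ *close* if $\int_{A_b}|h_b-\phi|\,d\pi\le8\theta s$. By (7), each step is close with conditional probability at most $1/K$. More than half the steps are close with probability at most $2^BK^{-B/2}\le K^{-B/4}$.

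Each step changes the predictor on the union of the earlier regions by at most $2\theta s$ in $L_1$. So if at most half the steps are close,
$$\|h_B-\phi\|_1\ge\sum_b\int_{A_b}|h_b-\phi|\,d\pi-2\theta sB>2\theta sB\ge\delta_0.$$
Every ball of radius $\delta_0$ therefore contains the leaf with probability at most $K^{-B/4}$. Since a maximal packing is a cover,
$$\log M(\mathcal H,\delta_0)\ge\frac B4\log K\ge c\,\frac k\epsilon\log\frac q{k^2}.$$
Our choice of $k$ gives $k\ge c\min\{\sqrt m,1/\epsilon\}$ and $q/k^2\ge e\max\{1,m\epsilon^2\}$. The right side is thus at least $cS(m,\epsilon)$.

**Few constraints.** Let $m<m_0$. We may assume that $M=M(\mathcal H,1/4)\ge2$ is finite. The uniform mixture of $0$ and $1$ is at distance $1/2$ from each point $\phi$ of a maximum packing. If $\Gamma_M<1/32$, rounding it against the risks $1-\operatorname{dist}(\cdot,\phi)$ would enlarge the packing. Theorem 3, whose proof does not use Theorem 2, therefore gives
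$$\tfrac1{32}\le\Gamma_M\le C(\epsilon\log(M+1))^{1/3}.$$
Hence $\log M\ge c/\epsilon$. This suffices, because $S(m,\epsilon)\le2\sqrt{m_0}/\epsilon$. ∎

## Appendix B. Proof of Theorem 2(b): Routed Classes

Define $h(q)=\sqrt{q\log(e(m+1)/q)}$ for $q\le m+1$, and $h(q)=\sqrt{m+1}$ otherwise. Spencer's theorem [13] states that any $q$ vectors in $[-1,1]^{m+1}$ have a signed sum of sup norm at most $Ch(q)$. Note that $h(q)\le\sqrt{m+1}$ and that $h(q)/\sqrt q$ is nonincreasing.

The risk vector of a routed predictor is a sum of $n$ cell contributions, each in $[0,1/n]^{m+1}$. A mixture $z$ induces a distribution of experts on each cell. With arbitrarily small error, replace each distribution by the uniform one on a list of $2^J$ experts.

When the lists have length $2^j$, pair the entries within each list. Apply Spencer's theorem to the $n2^{j-1}$ differences, and keep one entry of each pair according to its sign. The risk vector changes by at most
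$$C2^{-j}h(n2^{j-1})/n\le C2^{-j/2}h(n)/n.$$
Summing over $j$ yields $w\in\mathcal H_0^{[n]}$ with all risks within $\alpha=Ch(n)/n$ of those of $z$.

We may assume $\alpha\le\xi$, since $\Gamma_m\le1$. Before rounding a feasible mixture, move weight $\alpha/\xi$ to the strictly feasible predictor. Then $w$ is feasible, and (1) gives $P^\star-D^\star\le17\alpha$.

It remains to bound $h(n)/n$. If $m\epsilon^2\le1$, then $h(n)/n\le\sqrt{2m}/n\le\sqrt2\epsilon$. Otherwise $n\ge\epsilon^{-2}$, so $h(n)^2\le2n\log(em\epsilon^2)$, and the same bound follows. ∎

## Appendix C. Proof of Proposition III.2: The Empirical Gap

**First lower bound.** Fix an admissible problem, a feasible mixture $z$, and a predictor $f'$ with margin $\xi$. Let $\zeta'$ be the largest empirical deviation of the $m+1$ risks at $z$ and $f'$. Hoeffding's inequality gives $\mathbb E\zeta'\le C\sqrt{\log(m+1)/N}$.

If $\zeta'\le\xi$, moving weight $\zeta'/\xi$ from $z$ to $f'$ gives an empirically feasible mixture. Hence $\hat D^\star\le R_0(z)+17\zeta'$, and
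$$\min\{1,|P^\star-\hat D^\star|\}\ge P^\star-R_0(z)-17\zeta'.$$
This inequality is trivial if $\zeta'>\xi$. Take expectations and use (1).

**Second lower bound.** Use vacuous constraints and the loss $(1-yf(x))/2$, where $y$ is a uniform sign independent of $x$. Then
$$|P^\star-\hat D^\star|=\frac1{2N}\sup_f\sum_{n=1}^Ny_nf(x_n).$$
The constants $0$ and $1$ give expectation at least $c/\sqrt N$, which handles bounded $N$.

For larger $N$, choose $M'=\min\{M(\mathcal H,\delta_0),\lfloor e^{N\delta_0^2/8}\rfloor\}$ separated predictors. By Hoeffding's inequality and a union bound, their sample vectors have mutual Euclidean distance at least $a=\delta_0\sqrt N/2$ with probability at least $1/2$. Sudakov minoration for Bernoulli processes [18] states that $M'$ vectors in $[-1,1]^N$ separated by $a$ have expected maximal signed sum at least $c\min\{a\sqrt{\log M'},a^2\}$. The bound follows.

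**Upper bound.** If $\zeta\le\xi/2$, both problems have margin $\xi/2$. Both dual suprema are then attained with $\|\mu\|_1\le32$, where the Lagrangians differ by at most $33\zeta$. Otherwise $33\zeta>1$. ∎

## Appendix D. Proof of Theorem 5: Fully Connected Networks

Let $\mathcal F$ be the class of networks clipped to $[0,1]$, or thresholded at $1/2$. It is scalar, and it suffices to prove the theorem for $\mathcal F$. Put $\mathcal G=\{2f-1:f\in\mathcal F\}$. We show that $\mathcal G$ contains a nearly orthogonal family carrying much of its entropy. A small gap would force a single network to encode many members of this family.

**Capacity.** A ReLU network with $p$ parameters and $L$ layers has pseudo-dimension $O(pL\log p)$ [20]. A $[0,1]$-valued class of pseudo-dimension $v$ has $L_1$ covering numbers at most $e(v+1)(2e/\delta)^v$ [19]. So for $W\ge\max\{d,L\}$ and $k\ge2$, the class $\mathcal G$ has a $1/(4k)$-cover $\mathcal C$ by $[-1,1]$-valued functions with
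$$\log|\mathcal C|\le CL^2W^2\log W\log k.\tag{8}$$

**A nearly orthogonal family.** Let $r=\lceil\log_2(32k^2)\rceil$ and assume $d\ge3r$. Let $n=2^l$ be the largest power of two with $n\le W/(6r)$. View a table $T\in\{0,1\}^{n\times n\times l}$ as a function on $[0,1]^3$, constant on equal grid cells.

By Hoeffding's inequality and greedy selection, there are $K\ge\frac12e^{n^2l/8}$ tables whose signs $(-1)^T$ have pairwise correlation at most $1/2$ in absolute value. We amplify this by the standard XOR construction. Using disjoint triples $x^{(1)},\dots,x^{(r)}$ of coordinates, define
$$h_T(x)=\prod_{j=1}^r(-1)^{T(x^{(j)})}.$$
Distinct tables in the family then satisfy $|\langle h_T,h_{T'}\rangle|\le2^{-r}\le\tau$, where $\tau=1/(32k^2)$.

Each $h_T$ agrees with a member of $\mathcal G$ outside a set of arbitrarily small measure. To see this, we store several bits in each weight, as in bit-extraction constructions [20]. Let $t_{ij}\in\{0,\dots,n-1\}$ have binary digits $T(i,j,\cdot)$. The first four layers below act on each triple separately.

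1. Steep ramps produce the one-hot grid indicators $e_i,e'_j,e''_p$ as linear combinations of at most $6n$ units. The $e_p''$ are carried forward.
2. The units $(\sum_jt_{ij}e'_j-n(1-e_i))_+$ sum to the selected integer $t$.
3. The units $(t-a+1)_+$, $0\le a<n$, span all functions of $t\in\{0,\dots,n-1\}$, including its digits.
4. The units $(\operatorname{digit}_p(t)+e''_p-1)_+$ sum to the table value.
5. As in layer 3, $r+1$ units compute the parity of the sum of the $r$ table values.

Any remaining layers copy the result. The width is at most $6rn\le W$.

**Counting.** Suppose that $\Gamma_k(\mathcal F)<1/(64k)$. Take any tuple $T_1,\dots,T_k$ from the family, and mix uniformly networks that are $\tau$-close to the $h_{T_i}$ in $L_1$. The mean has correlation at least $1/k-2\tau$ with each $h_{T_i}$. Apply Proposition III.1 to the risks $(1-\langle h_{T_i},2f-1\rangle)/2$. This gives $w\in\mathcal G$ with
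$$\langle w,h_{T_i}\rangle\ge\frac1k-2\tau-\frac1{4k}\ge\frac1{2k}\quad\text{for all }i.$$
Some $\phi\in\mathcal C$ then has correlation at least $1/(4k)$ with every $h_{T_i}$.

If a fixed $\phi$ has this correlation with $J$ members of the family, the $L_2$ norm of their sum shows that $J/(4k)\le\sqrt{J+J^2\tau}$. Hence $J\le32k^2$, which is the Johnson bound. Counting tuples gives $K^k\le|\mathcal C|(32k^2)^k$.

For $W$ large in terms of $k$, we have $\log(K/(32k^2))\ge cW^2\log W/r^2$. With (8), this yields
$$k\le CL^2\log^3k.$$
This is false for $k=\lceil C'L^3\rceil$ with a large absolute constant $C'$. For that $k$ we have $3r=O(\log L)$, so $d\ge3r$ holds by hypothesis. Therefore $\Gamma_k(\mathcal F)\ge1/(64k)$, and Theorem 3 gives
$$\Gamma_1(\mathcal F)\ge\frac c{k^3\log k}\ge cL^{-10}.$$

**All widths and sample sizes.** Each of the finitely many smaller widths has $\Gamma_1(\mathcal F)>0$, by Theorem 2(a) and finite pseudo-dimension. Finally, (2) gives both $\hat\Gamma_{1,N}\ge\Gamma_1-C/\sqrt N$ and $\hat\Gamma_{1,N}\ge c/\sqrt N$. Together they imply $\hat\Gamma_{1,N}(\mathcal F)\ge c\,\Gamma_1(\mathcal F)$ for every $N$. ∎
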